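# Level-set Subdifferential Error Bounds and Sharp Step-size Conditions for the Variable Bregman Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level-set subdifferential error bound of Zhu, Deng, Li and Zhao gives linear convergence of the variable Bregman proximal gradient (VBPG) method without the Kurdyka-Łojasiewicz property, provided that the step sizes are bounded away from zero. We determine exactly which bounded step-size sequences guarantee convergence of the iterates, for both the local and the strong form of this bound. For nonincreasing, nonsummable steps $\epsilon_k$, the local bound suffices if and only if $\inf_k\epsilon_k>0$, and the strong bound suffices if and only if $\sum_{j<k}\epsilon_j^2/\log\sum_{j<k}\epsilon_j\to\infty$. In particular, every nonincreasing Robbins-Monro schedule can fail, already for a Lipschitz function of two variables. For general schedules the answer depends on the order of the steps. We also obtain the sharp convergence rate for small steps, and the critical schedule $c/(2\sqrt k)$, where $c$ is the error bound constant.

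## 1 Introduction

We consider the composite problem
$$\text{(P)}\qquad \min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x),$$
where $f$ has a Lipschitz gradient and $g$ is proper and lower semicontinuous (l.s.c.). Neither function need be convex. The VBPG method, which goes back to Cohen [6], uses Bregman distances $D^k$ and step sizes $\epsilon_k>0$ to compute
$$\text{(AP}_k)\qquad x^{k+1}\in\operatorname*{argmin}_{x}\Big\{\langle\nabla f(x^k),x-x^k\rangle+g(x)+\frac1{\epsilon_k}D^k(x^k,x)\Big\}.$$

Convergence of the whole sequence $\{x^k\}$ is usually derived from the Kurdyka-Łojasiewicz (KŁ) property [3]. Zhu, Deng, Li and Zhao [15] use instead the level-set subdifferential error bound (EB)
$$\operatorname{dist}(x,[F\le\bar F])\le c\,\operatorname{dist}(0,\partial_PF(x))\qquad\text{for }\bar F<F(x)<\bar F+\nu,\tag{1}$$
where $\bar F=F(\bar x)$. It is required either near $\bar x$ (the local bound) or throughout this band of values (the strong bound). They prove linear convergence when the local bound holds at an accumulation point and $\inf_k\epsilon_k>0$. They also show that (1) is strictly weaker than the KŁ property with exponent $1/2$.

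The two conditions are known to agree for weakly convex functions [4, 11], under prox-regularity [9], and near minimizers of $C^2$ functions [13]. The behavior of (1) under Moreau envelopes is studied in [14].

Under the KŁ property, small steps are harmless. Frankel, Garrigos and Peypouquet [10, Theorem 1] prove finite length for steps with $\sum_k\epsilon_k=\infty$ and $\sup_k\epsilon_{k+1}/\epsilon_k<\infty$. Under the Polyak-Łojasiewicz inequality with convex $g$, Cortild and Ketels [7] find the exact contraction factor, which is $1-\Theta(\epsilon_k)$ for small steps. Under (1) alone, the estimates of [15] give only $1-\Theta(\epsilon^2)$ for a constant step $\epsilon$. We know of no matching lower bound and of no result for vanishing steps. This raises the following question.

*For which step sizes does the level-set subdifferential error bound, by itself, force the VBPG iterates to converge?*

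Summable steps always give convergence (Section 2.1), so let $\sum_k\epsilon_k=\infty$. For $\lambda>0$, define the elapsed time, the *step-size envelope* and its integral by
$$t_k=\sum_{j<k}\epsilon_j,\qquad \epsilon^*_\lambda(t)=\sup_k\ \epsilon_ke^{-\lambda|t-t_k|},\qquad A_\lambda(t)=\int_0^t\epsilon^*_\lambda(u)\,du.\tag{2}$$
Our answer, which applies to all bounded schedules, has three parts.

1. The local bound guarantees convergence if and only if steps above some fixed size recur within bounded elapsed time.
2. The strong bound guarantees convergence if and only if $A_1(t)/\log t\to\infty$.
3. For the Euclidean distance, vanishing steps and the strong bound with a given constant $c$, the critical value of $\liminf A_{2/c}(t)/\log t$ is $c^2/2$. Above it, $F(x^k)-\bar F\le\exp\big(-(2-o(1))A_{2/c}(t_k)/c^2\big)$, and the constant $2$ is optimal.

For $\epsilon_k=\beta(k+1)^{-a}$ with $a\ge0$, the three hypotheses compare as follows.

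| Hypothesis on $F$ | Exponents for which convergence is guaranteed |
|---|---|
| KŁ property | all $a$ |
| strong level-set EB | exactly $a<1/2$ and $a>1$ |
| local level-set EB | exactly $a=0$ and $a>1$ |

The mechanism is as follows. At height $r$ above $\bar F$, a proximal step of size $\epsilon$ prefers the level set to its starting point if that set is closer than $\sqrt{2\epsilon r}$. Otherwise (1) gives a slope of at least $\sqrt{2\epsilon r}/c$. The guaranteed slope therefore vanishes with the step size. The distance to the level set cannot change quickly without a decrease of $F$, so the benefit of one large step persists for a time of order $c$. The envelope in (2) records this persistence.

Section 2 collects the basic estimates, and Section 3 proves the convergence results. Section 4 constructs the worst-case functions and derives the necessary and sufficient conditions. Section 5 gives applications, including a sharp step-size threshold for linear convergence relative to a level set.

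## 2 Notations and preliminaries

A vector $\xi$ belongs to the proximal subdifferential $\partial_PF(x)$ if $F(y)\ge F(x)+\langle\xi,y-x\rangle-C\|y-x\|^2$ for some $C$ and all $y$ near $x$. The Bregman distances are $D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$. The following assumptions are in force throughout, and $x^0\in\operatorname{dom}F$.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient with $L\ge0$, the function $g$ is proper and l.s.c., and $F$ is level-bounded.

**Assumption 2.**

(i) Each $K^k$ is $m$-strongly convex and has a $1$-Lipschitz gradient.

(ii) $0<\epsilon_k\le\bar\epsilon$, $\ \bar\epsilon L<m$ and $\sum_k\epsilon_k=\infty$.

A common Lipschitz constant $M$ for the gradients $\nabla K^k$ is reduced to $1$ by dividing $K^k$ and $\epsilon_k$ by $M$. This does not change (AP$_k$).

**Definition 2.1 (Level-set error bounds [15]).** Let $\bar F=F(\bar x)$. The *local EB* holds at $\bar x$ if there are $c,\nu,\eta>0$ such that (1) holds whenever $\|x-\bar x\|<\eta$. The *strong EB* is the case $\eta=\infty$.

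An accumulation point $\bar x$ of $\{x^k\}$ is *attentive* if $F(x^k)\to F(\bar x)$. This is automatic when $F$ is continuous on its domain. We write
$$d(x)=\operatorname{dist}(x,[F\le\bar F]),\quad d_k=d(x^k),\quad r_k=F(x^k)-\bar F,\quad \Delta_k=r_k-r_{k+1},\quad s_k=\|x^{k+1}-x^k\|.$$

### 2.1 One-step estimates

As is standard, we view (AP$_k$) as the minimization of $F+H_k$, where
$$H_k(y)=\epsilon_k^{-1}D^k(x^k,y)-\big[f(y)-f(x^k)-\langle\nabla f(x^k),y-x^k\rangle\big].$$
Put $a_k=m/\epsilon_k-L$ and $b_k=1/\epsilon_k+L$. The function $H_k$ is $a_k$-strongly convex, has a $b_k$-Lipschitz gradient, and attains its minimum $0$ at $x^k$.

**Lemma 2.1 (Descent inequalities).** *For every $k$:*

*(i) $\Delta_k\ge H_k(x^{k+1})\ge a_ks_k^2/2$;*

*(ii) $2b_kH_k(x^{k+1})\ge\operatorname{dist}^2(0,\partial_PF(x^{k+1}))$;*

*(iii) $F(x^{k+1})+H_k(x^{k+1})\le F(y)+\frac{b_k}2\|y-x^k\|^2$ for all $y$. In particular, $r_{k+1}+H_k(x^{k+1})\le b_kd_k^2/2$.*

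*Proof.* For (i) and (iii), compare $x^{k+1}$ with $x^k$ and with $y$. For (ii), optimality gives $-\nabla H_k(x^{k+1})\in\partial_PF(x^{k+1})$, and $\|\nabla H_k\|^2\le2b_kH_k$ because $H_k\ge0$. ∎

By (i),
$$s_k^2\le\frac{2}{m-\bar\epsilon L}\,\epsilon_k\Delta_k.\tag{3}$$
Since $F$ is bounded below, summable steps would give $\sum_ks_k<\infty$ by the Cauchy-Schwarz inequality. This is why Assumption 2 excludes them.

The next lemma varies the proximal parameter, as in De Giorgi's variational interpolation [2, Section 3.1]. The same device is used under the Polyak-Łojasiewicz inequality in [5, 7].

**Lemma 2.2 (Proximal gap without semi-convexity).** *Let the local or strong EB hold at $\bar x$. Let $h>0$ and let $x$ satisfy $0<r:=F(x)-\bar F<\nu$ and $\|x-\bar x\|+\sqrt{2hr}<\eta$. Then*
$$E(h):=\min_y\Big\{\max\{F(y),\bar F\}+\frac{\|y-x\|^2}{2h}\Big\}\le F(x)-\frac{h\,d(x)^2}{2c(c+h)}.$$

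*Proof.* For $0<u\le h$, let $y_u$ attain $E(u)$. Then $F(y_u)\le F(x)$ and $\|y_u-x\|^2\le2ur$.

If $F(y_u)>\bar F$, then $F>\bar F$ near $y_u$, so $(x-y_u)/u\in\partial_PF(y_u)$. Hence (1) gives $d(y_u)\le c\|x-y_u\|/u$. This inequality is trivial if $F(y_u)\le\bar F$. In both cases $d(x)\le(1+c/u)\|x-y_u\|$, as in [15, Corollary 4.1].

For $u<u'\le h$, testing $E(u')$ with $y_u$ yields
$$E(u)-E(u')\ge\frac{\|x-y_u\|^2}2\Big(\frac1u-\frac1{u'}\Big)\ge\frac{d(x)^2}{2(c+u)^2}\,\frac u{u'}\,(u'-u).$$
Sum over increasingly fine partitions of $[u_0,h]$, use $E(u_0)\le F(x)$, and let $u_0\downarrow0$. This gives $F(x)-E(h)\ge\frac12d(x)^2\int_0^h(c+u)^{-2}du$, which is the claim. ∎

### 2.2 The step-size envelope

**Lemma 2.3 (Maximal inequality).** *Let $z\ge0$ be Lipschitz on $[\alpha,\beta]\subset[0,\infty)$, with $z(t_k)\ge\epsilon_k$ whenever $t_k\in[\alpha,\beta]$. Then*
$$A_\lambda(\beta)-A_\lambda(\alpha)\le\int_\alpha^\beta\max\{z,|z'|/\lambda\}\,dt+\frac{2\bar\epsilon}\lambda.$$

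*Proof.* The terms of the supremum in (2) with $t_k\notin[\alpha,\beta]$ are bounded by $\bar\epsilon(e^{-\lambda(t-\alpha)}+e^{-\lambda(\beta-t)})$. This function has integral at most $2\bar\epsilon/\lambda$.

The finitely many other terms are bounded by the "tents" $z(t_k)e^{-\lambda|t-t_k|}$. Delete successively each tent that lies below another remaining tent. A tent whose apex lies below another tent lies entirely below it, so each surviving tent is the largest at its own apex. The ratio of a later tent to an earlier one is nondecreasing in $t$. Hence, if any tent is present, $[\alpha,\beta]$ splits into intervals on each of which the maximum is a single tent with its apex at an endpoint.

Consider such an interval $[t_k,t']$; the case $[t',t_k]$ is symmetric. Let $I(t)=\int_{t_k}^t\max\{z,|z'|/\lambda\}$. Then $I'(t)\ge z(t)\ge z(t_k)-\lambda I(t)$ almost everywhere. Therefore
$$I(t')\ge z(t_k)\big(1-e^{-\lambda(t'-t_k)}\big)/\lambda,$$
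which is the integral of the tent over the interval. Summing over the intervals proves the lemma. ∎

**Corollary 2.1 (Properties of $A_\lambda$).**

*(i) If $\lambda'\le\lambda$, then $A_\lambda\le A_{\lambda'}\le(\lambda/\lambda')A_\lambda+2\bar\epsilon/\lambda'$.*

*(ii) $A_\lambda(t_k)\ge\sum_{j<k}\epsilon_j^2e^{-\lambda\epsilon_j}$. If the steps are nonincreasing, then also $A_\lambda(t_k)\le\sum_{j<k}\epsilon_j^2+3\bar\epsilon/\lambda$.*

*Proof.* The lower bounds follow from (2). For the upper bound in (i), apply Lemma 2.3 with parameter $\lambda'$ to $z=\epsilon^*_\lambda$, which satisfies $|z'|\le\lambda z$. For (ii), apply it to the piecewise linear function with $z(t_j)=\epsilon_j$, whose total variation is at most $\bar\epsilon$. ∎

We put
$$\Lambda_\lambda=\liminf_{t\to\infty}\frac{A_\lambda(t)}{\log t}.$$
By Corollary 2.1(i), the condition $\Lambda_\lambda=\infty$ does not depend on $\lambda$.

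## 3 Convergence analysis of VBPG

In this section $\bar x$ is an attentive accumulation point of a VBPG sequence, so $r_k\downarrow0$. If some $r_k$ vanishes, the sequence is eventually constant by (3). We therefore assume $r_k>0$ for all $k$, and we set
$$\lambda=\frac2{c\sqrt m}.$$

**Proposition 3.1 (Decrease over several steps).** *Let the local or strong EB hold at $\bar x$. There are an index $k_0$ and a constant $C_0=C_0(m,L,c,\bar\epsilon)$ with the following property. If $k_0\le i\le k$ and $\|x^j-\bar x\|<\eta/2$ for $i\le j\le k$, then*
$$\log\frac{r_i}{r_k}\ge\frac{2\,[A_\lambda(t_k)-A_\lambda(t_i)]}{c^2(1+C_0\hat\epsilon)}-C_0,\qquad\text{where }\hat\epsilon=\sup_{j\ge i}\epsilon_j.$$

*Proof.* Choose $k_0$ with $r_{k_0}<\nu$ and $\sqrt{2\bar\epsilon r_{k_0}}<\eta/2$. We may assume $k>i$. Below, $C$ depends only on $m,L,c,\bar\epsilon$, and $\theta$ denotes a factor $1+C\hat\epsilon$. Both may change from line to line.

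*Step 1: one-step inequalities.* Let $i\le j<k$. Lemma 2.1(iii) and Lemma 2.2 with $h=1/b_j$ give
$$\Delta_j\ge H_j(x^{j+1})+\frac{h\,d_j^2}{2c(c+h)}.$$
Bound $H_j(x^{j+1})$ from below by Lemma 2.1(i), and also by Lemma 2.1(ii) combined with (1). We obtain
$$\frac{\epsilon_jd_j^2}{2c^2}+\max\Big\{\frac{\epsilon_jd_{j+1}^2}{2c^2},\ \frac{ms_j^2}{2\epsilon_j}\Big\}\le\theta\Delta_j.\tag{4}$$
By the arithmetic-geometric mean inequality, (4) implies $2d_js_j\le\theta c^2\lambda\Delta_j$. It also implies $s_j^2\le C\hat\epsilon\Delta_j$. Since $|d_{j+1}-d_j|\le s_j$,
$$|d_{j+1}^2-d_j^2|\le2d_js_j+s_j^2\le\theta c^2\lambda\Delta_j.\tag{5}$$
Using (4) and (5),
$$\epsilon_jd_j^2\le\tfrac12\epsilon_j(d_j^2+d_{j+1}^2)+\tfrac12\epsilon_j|d_{j+1}^2-d_j^2|\le\theta c^2\Delta_j.\tag{6}$$

*Step 2: normalization.* Put $\omega_j=\Delta_j/r_j\in[0,1)$, $p_j=d_j^2/(2r_j)$ and $\theta_0=1+L\hat\epsilon$. Then (6), (5) and Lemma 2.1(iii) give, respectively,
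$$\epsilon_jp_j\le\theta\frac{c^2}2\omega_j,\qquad|p_j-(1-\omega_j)p_{j+1}|\le\theta\lambda\frac{c^2}2\omega_j,\qquad\epsilon_j(1-\omega_j)\le\theta_0p_j.\tag{7}$$
Let $\mu(p)=\min\{\hat\epsilon,\theta_0p\}$ and $z_j=\mu(p_j)+\epsilon_j\omega_j$. The last inequality in (7) shows that $z_j\ge\epsilon_j$.

The function $\mu$ is $\theta_0$-Lipschitz, and $0\le\mu(p)-\mu((1-\omega)p)\le\hat\epsilon\omega$ for $\omega\in[0,1]$. Hence, for $i\le j\le k-2$,
$$|z_{j+1}-z_j|\le\theta_0|p_j-(1-\omega_j)p_{j+1}|+\hat\epsilon(2\omega_j+\omega_{j+1}).$$
Combining this with (7) and $z_{j+1}\le z_j+|z_{j+1}-z_j|$, we get
$$\max\Big\{\epsilon_jz_j,\ \epsilon_jz_{j+1},\ \frac{|z_{j+1}-z_j|}\lambda\Big\}\le\frac{c^2}2\omega_j+C\hat\epsilon(\omega_j+\omega_{j+1}).\tag{8}$$

*Step 3: summation.* Let $z$ be the piecewise linear function on $[t_i,t_{k-1}]$ with $z(t_j)=z_j$. The integral of $\max\{z,|z'|/\lambda\}$ over $[t_j,t_{j+1}]$ is at most the left side of (8). By Lemma 2.3,
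$$A_\lambda(t_{k-1})-A_\lambda(t_i)\le\theta\frac{c^2}2\sum_{j=i}^{k-1}\omega_j+\frac{2\bar\epsilon}\lambda.$$
The claim follows because $\omega_j\le\log(r_j/r_{j+1})$ and $A_\lambda(t_k)-A_\lambda(t_{k-1})\le\bar\epsilon^2$. ∎

**Lemma 3.1 (Finite length from decay of the values).** *Let $p>1$. If $r_j\le B(1+t_j-t_i)^{-p}$ for $i\le j\le k$, then $\sum_{j=i}^ks_j\le C\sqrt B$, where $C$ depends only on $p,m,L,\bar\epsilon$.*

*Proof.* Group the indices according to $2^l\le1+t_j-t_i<2^{l+1}$. In group $l$ we have $\sum\epsilon_j\le2^l+\bar\epsilon$ and $\sum\Delta_j\le B2^{-lp}$. By (3) and the Cauchy-Schwarz inequality, this group contributes at most $C\sqrt B\,2^{l(1-p)/2}$. Sum over $l\ge0$. ∎

For the local bound we use the following recurrence condition.

**(R)** There are $\underline\epsilon,T>0$ such that every closed interval of length $T$ in $[0,\infty)$ contains some $t_k$ with $\epsilon_k\ge\underline\epsilon$.

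**Theorem 3.1 (Convergence under the local EB).** *If the local EB holds at $\bar x$ and the steps satisfy (R), then $\{x^k\}$ has finite length and converges to $\bar x$. Moreover, $r_k=O(e^{-\gamma t_k})$ for some $\gamma>0$.*

*Proof.* Condition (R) gives $\epsilon^*_\lambda\ge\underline\epsilon e^{-\lambda T}$. Suppose that $i\ge k_0$ and that $x^i,\dots,x^k$ lie within distance less than $\eta/2$ of $\bar x$. By Proposition 3.1, $r_j\le Cr_ie^{-\gamma(t_j-t_i)}$ for $i\le j\le k$. Lemma 3.1 with $p=2$ then gives $\sum_{j=i}^ks_j\le C'\sqrt{r_i}$. The constants $C,C',\gamma$ do not depend on $i$ or $k$.

Choose $i\ge k_0$ with $\|x^i-\bar x\|+C'\sqrt{r_i}<\eta/2$. By induction all later iterates stay in this ball, so both estimates hold for every $k\ge i$. ∎

**Theorem 3.2 (Convergence under the strong EB).** *Let the strong EB hold at $\bar x$, and put $\epsilon_\infty=\limsup_k\epsilon_k$.*

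*(i) If $A_\lambda(t)\to\infty$, then*
$$\liminf_{k\to\infty}\frac{\log(1/r_k)}{A_\lambda(t_k)}\ge\frac2{c^2(1+C_0\epsilon_\infty)}.$$

*(ii) If $\Lambda_\lambda>\frac{c^2}2(1+C_0\epsilon_\infty)$, then $\{x^k\}$ has finite length and converges to $\bar x$.*

*Proof.* For (i), apply Proposition 3.1 with $\eta=\infty$, and let first $k\to\infty$ and then $i\to\infty$. Under the hypothesis of (ii), part (i) gives $r_k=O(t_k^{-p})$ for some $p>1$, so Lemma 3.1 applies. ∎

## 4 Worst-case functions and necessary and sufficient conditions for convergence

All examples in this section have $n=2$, $f=0$ and $K^k=\frac12\|\cdot\|^2$, so VBPG is the proximal point method. Forcing a descent path to spiral towards a circle is a classical idea [1, 12]. Here the level set is itself a spiral, and the path runs beside it at a distance approximately equal to its speed. This is what produces the error bound.

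### 4.1 A path beside a spiral

Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbb S$ be the unit circle. Fix $\delta\in(0,1/10]$ and put $c_\delta=(1+\delta)/(1-\delta)$. Let $\phi_0\ge2/\delta$ be a multiple of $2\pi$, to be chosen in Lemma 4.1.

**Definition 4.1 (Speed profile).** A *profile* is a positive function $V$ on $[0,\infty)$ with locally Lipschitz derivative such that
$$|V'|\le(1-\delta)V,\qquad|V''|\le3V/\delta\ \text{ a.e.},\qquad2W\le\phi^{-6},$$
where
$$W(t)=\int_t^\infty V^2,\qquad\phi(t)=\phi_0+\int_0^t\sqrt{V^2-V'^2}.$$

Since $V(u)\ge V(t)e^{-(u-t)}$ for $u\ge t$, we have $V^2\le2W$. Thus $V\le\phi^{-3}$ and $V\to0$. Also $\sqrt\delta\,V\le\phi'\le V$. Define
$$\Sigma=\mathbb S\cup\{(1+1/\alpha)e^{\mathrm i\alpha}:\alpha\ge\phi_0\},\qquad X(t)=\Big(1+\frac1{\phi(t)}+V(t)\Big)e^{\mathrm i\phi(t)}.$$

**Lemma 4.1 (Geometry of the path).** *There are $\phi_0$ and $\tau\in(0,1/30]$, depending only on $\delta$, such that the following hold for every profile and all $0\le t<u$.*

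*(i) $|X'|\le(1+\delta)V$. If $u\le t+\tau$, then $\langle X(u)-X(t),X'(u)\rangle=\chi\cdot(u-t)V(u)^2$ with $|\chi-1|\le\delta/4$.*

*(ii) If $\phi(u)-\phi(t)\le\pi$, then $|X(u)-X(t)|\ge\frac{\sqrt\delta}2\int_t^uV$. Otherwise $|X(u)-X(t)|\ge\phi(t)^{-2}$.*

*(iii) $(1-\delta)V(t)\le\operatorname{dist}(X(t),\Sigma)\le V(t)$.*

*Proof.* (i) Let $Y=(V'+\mathrm i\phi')e^{\mathrm i\phi}$, so $|Y|=V$. Since $\phi''=V'(V-V'')/\phi'$, we have $|Y'|\le C_\delta V$ with $C_\delta$ depending only on $\delta$. Moreover,
$$X'-Y=\big(-\phi^{-2}+\mathrm i(\phi^{-1}+V)\big)\phi'e^{\mathrm i\phi},$$
so $|X'-Y|\le3V/\phi_0$. For $t\le w\le u\le t+\tau$, it follows that $|X'(w)-Y(u)|\le C'_\delta(\tau+1/\phi_0)V(u)$. Choose $\tau$ and $\phi_0$ so that this is at most $\delta V(u)/12$, and integrate in $w$.

(ii) Two points of modulus at least $1$ whose arguments differ by $\vartheta\in[0,\pi]$ are at distance at least $2\vartheta/\pi$. This proves the first claim. In the other case, with $\phi=\phi(t)$,
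$$|X(t)|-|X(u)|\ge\frac1\phi-\frac1{\phi+\pi}-\phi^{-3}\ge\phi^{-2}.$$

(iii) The point $(1+1/\phi)e^{\mathrm i\phi}$ is at distance $V$ from $X$, and $\mathbb S$ is farther away. Suppose that $y=(1+1/\alpha)e^{\mathrm i\alpha}\in\Sigma$ and $|X-y|\le V$. Comparing moduli gives $0\le1/\alpha-1/\phi\le2\phi^{-3}$, so $0\le\phi-\alpha\le\pi$. Comparing arguments now gives $\phi-\alpha\le2V$. Hence $1/\alpha-1/\phi\le2V/\phi_0^2\le\delta V$, and $|X|-|y|\ge(1-\delta)V$. ∎

**Proposition 4.1 (Realization of a profile).** *Let $\epsilon_k\le\epsilon(\delta):=\delta\tau/48$ for all $k$. Let $V$ be a profile and let $Z$ be closed, with $\mathbb S\subset Z\subset\Sigma$. Assume that $Z=\Sigma$ or $\phi(t)\to\infty$, and that*
$$\sup_t\frac{W(t)}{\operatorname{dist}(X(t),Z)}<\infty,\qquad2(1+\delta)\epsilon_kW(t_k)\le\operatorname{dist}^2(X(t_k),Z)\quad\text{for all }k.\tag{9}$$
*Then there is a coercive Lipschitz function $F\ge0$ with $[F\le0]=Z$ and the following properties.*

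*(i) The only proximal point sequence starting at $X(0)$ is $x^k=X(t_k)$, and $W(t_k)/2\le F(x^k)\le2W(t_k)$.*

*(ii) If $\int_0^\infty V=\infty$, the set of accumulation points of $\{x^k\}$ is $\mathbb S$.*

*(iii) For some $\nu>0$, inequality (1) holds with $\bar F=0$ and $c=c_\delta$, except possibly at points $X(t)$ with $\operatorname{dist}(X(t),Z)>V(t)$.*

*Proof.* *Step 1: the function.* Let $\psi=1-\delta$ on the first three quarters of each interval $[t_k,t_{k+1})$, and $\psi=1+\delta$ on the last quarter. This modulation will pin the iterates to the points $X(t_k)$. It satisfies
$$\int_{t_j}^u(1-\psi)\ge\frac\delta2(u-t_j)\qquad\text{for all }j\text{ and }u\ge t_j.\tag{10}$$
Put $\Phi(t)=\int_t^\infty\psi V^2$, so that $(1-\delta)W\le\Phi\le(1+\delta)W$.

The set $S=Z\cup X([0,\infty))$ is compact, because $X$ either approaches $\mathbb S$ or converges to a point of $\Sigma=Z$. By Lemma 4.1, $X$ is injective and avoids $Z$. Define $F_0=0$ on $Z$ and $F_0(X(t))=\Phi(t)$.

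For $t<u$, the difference $\Phi(t)-\Phi(u)$ is at most $2\int_t^uV$ and at most $\phi(t)^{-6}$. Lemma 4.1(ii) and the first condition in (9) therefore show that $F_0$ is Lipschitz on $S$, with some constant $N_0$. Let $N=2N_0+1$ and take the McShane extension
$$F(x)=\min_{y\in S}\{F_0(y)+N|x-y|\}.$$
It is Lipschitz and coercive, agrees with $F_0$ on $S$, and vanishes exactly on $Z$.

*Step 2: the error bound.* At $x\notin S$, the function $F$ decreases at rate $N$ towards a minimizing $y$. So every proximal subgradient at $x$ has norm at least $N\ge1$. For small $\nu$ we have $d<1$ on $[F<\nu]$, and (1) follows at these points.

If $\xi\in\partial_PF(X(t))$, differentiating from the right along $X$ gives $\langle\xi,X'(t)\rangle\le-(1-\delta)V(t)^2$. Hence $|\xi|\ge V(t)/c_\delta$, which proves (iii).

*Step 3: the subproblem near $x^k=X(t_k)$.* Let $G(u)=\Phi(u)+|X(u)-x^k|^2/(2\epsilon_k)$. By Lemma 4.1(i), for almost every $u\in(t_k,t_k+\tau]$,
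$$G'(u)=V(u)^2\Big[\chi\,\frac{u-t_k}{\epsilon_k}-\psi(u)\Big],\qquad|\chi-1|\le\delta/4.$$
Since $\frac34(1+\delta/4)<1-\delta$ and $1+\delta/4<1+\delta$, the function $G$ strictly decreases on $[t_k,t_{k+1}]$. In particular, $G(t_{k+1})<\Phi(t_k)$.

On $[t_k,t_k+\tau]$ we have $|V^2/V(t_k)^2-1|\le3\tau$ and $|1-\delta/4-\psi|\le2\delta$. For $t_{k+1}<u\le t_k+\tau$, inequality (10) thus gives
$$G(u)-G(t_{k+1})\ge\int_{t_{k+1}}^u\Big(1-\frac\delta4-\psi\Big)V^2\ge V(t_k)^2(u-t_{k+1})\Big(\frac\delta4-6\delta\tau\Big)>0.$$

*Step 4: the remaining points.* We check that $F(y)+|y-x^k|^2/(2\epsilon_k)\ge\Phi(t_k)$ at every other point $y\in S$.

- If $y=X(u)$ with $u\le t_k$, this holds because $\Phi$ decreases.
- If $y\in Z$, it follows from (9).
- If $y=X(u)$ with $\phi(u)-\phi(t_k)>\pi$, the quadratic term is at least $\phi(t_k)^{-4}/2\ge\Phi(t_k)$.
- Otherwise $y=X(u)$ with $u>t_k+\tau$ and $\phi(u)-\phi(t_k)\le\pi$. Put $\ell=\int_{t_k}^uV\ge\tau V(t_k)/2$. On $[t_k,u]$ we have $V\le V(t_k)+\ell\le3\ell/\tau$, so
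$$\Phi(t_k)-\Phi(u)\le\frac{6\ell^2}\tau\le\frac{\delta\ell^2}{8\epsilon_k}\le\frac{|y-x^k|^2}{2\epsilon_k}.$$

Finally, suppose that some $y\notin S$ solves the subproblem. Then $(x^k-y)/\epsilon_k\in\partial_PF(y)$, so $|y-x^k|\ge N\epsilon_k$ by Step 2. Let $y'\in S$ attain the minimum defining $F(y)$. The value of the subproblem at $y$ is at least
$$F_0(y')+N|y-y'|+\tfrac N2|y-x^k|\ge F_0(x^k)=\Phi(t_k)>G(t_{k+1}),$$
a contradiction. Thus $X(t_{k+1})$ is the unique solution, and (i) follows.

For (ii), we have $\phi(t_k)\to\infty$, $\phi(t_{k+1})-\phi(t_k)\to0$ and $|x^k|\to1$. ∎

### 4.2 Sharpness of the convergence results

**Theorem 4.1 (Worst case under the strong EB).** *For each $\kappa>1$ there is $\sigma_\kappa>0$ with the following property. Let $c>0$, $\lambda=2/c$ and $\sup_k\epsilon_k\le\sigma_\kappa c$. Then there is a coercive Lipschitz function $F:\mathbb R^2\to[0,\infty)$ that satisfies the strong EB at level $0$ with constant $c$. From a suitable starting point its proximal point sequence is unique, $F(x^k)\to0$, and the following hold.*

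*(i) If $\Lambda_\lambda<c^2/(2\kappa)$, the set of accumulation points is the unit circle.*

*(ii) If $\Lambda_\lambda>c^2/2$, then $F(x^k)\ge C^{-1}\exp(-2\kappa A_\lambda(t_k)/c^2)$ for some $C>0$ and all $k$.*

*Proof.* Choose $\delta$ with $c_\delta^2e^{8\delta}/(1-2\delta)\le\kappa$. Put $\sigma_\kappa=\epsilon(\delta)/c_\delta$ and $c'=c/c_\delta$. We apply Proposition 4.1 to the steps $\epsilon_k/c'$ and then divide the resulting function by $c'$. This preserves the iterates, restores the steps $\epsilon_k$, and turns the constant $c_\delta$ into $c$.

Let $\zeta$ be the envelope of the rescaled steps with parameter $2-4\delta$. Set
$$\rho(t)=\frac{2e^{6\delta}}\delta\int_t^{t+\delta}\zeta,\qquad R(t)=\int_0^t\rho.$$
From $|\zeta'|\le(2-4\delta)\zeta$ we get
$$2e^{4\delta}\zeta\le\rho\le2e^{8\delta}\zeta\le\delta,\qquad|\rho'|\le(2-4\delta)\rho,\qquad|\rho''|\le5\rho/\delta.$$
The rescaled envelope with parameter $2$ has integral $A_{2/c'}(c't)/c'^2$ over $[0,t]$. Corollary 2.1(i) therefore gives
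$$\frac{2A_\lambda(c't)}{c^2}-O(1)\le R(t)\le\frac{2\kappa A_\lambda(c't)}{c^2}+O(1).\tag{11}$$

Define
$$W(t)=\frac{e^{-R(t)}}{2\phi_0^6+\int_0^te^{-R}},\qquad q=\rho+W,\qquad V=\sqrt{qW}.$$
Then $W'=-qW=-V^2$ and $W\le V$. In particular $W'\le-W^2$, so $W\to0$ and $W(t)=\int_t^\infty V^2$.

We verify that $V$ is a profile. We have $q\le2\delta$, $|q'|\le(2-4\delta)q$ and $|q''|\le5q/\delta$. The identities
$$(V^2)'=(q'-q^2)W,\qquad(V^2)''=(q''-3qq'+q^3)W$$
then give $|V'|\le(1-\delta)V$ and $|V''|\le3V/\delta$. Also $W'\le-VW\le-\phi'W$, so $2W\le\phi_0^{-6}e^{-(\phi-\phi_0)}\le\phi^{-6}$.

Take $Z=\Sigma$. The first condition in (9) follows from $W\le V$ and Lemma 4.1(iii). The second follows from
$$\operatorname{dist}^2(X,Z)\ge(1-\delta)^2\rho W\ge2(1-\delta)^2e^{4\delta}\zeta W\ge2(1+\delta)\zeta W.$$
Thus Proposition 4.1 applies. Its part (iii) has no exceptional points, so the strong EB holds.

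In case (i), (11) gives $\liminf R(t)/\log t<1$. Hence $\int_0^te^{-R}\ge te^{-R(t)}$ is unbounded, and
$$\int_0^tV\ge\int_0^tW=\log\Big(1+\tfrac12\phi_0^{-6}\int_0^te^{-R}\Big)\to\infty.$$
In case (ii), (11) gives $\int_0^\infty e^{-R}<\infty$, so $W\ge C^{-1}e^{-R}$. Evaluate this at the rescaled time $t_k/c'$ and use (11) again. ∎

**Theorem 4.2 (Worst case under the local EB).** *Suppose that (R) fails. Then there is a coercive Lipschitz function on $\mathbb R^2$ that satisfies the local EB at $\bar x=(-1,0)$ and has a proximal point sequence whose accumulation points fill the unit circle.*

*Proof.* Take $\delta=1/10$. Condition (R) is invariant under rescaling of the steps, so we may assume $\epsilon_k\le\epsilon(\delta)$. The path will make one turn during each long stretch of tiny steps, and will almost stop near $(1,0)$ in between.

Let $v_j=2^{-j}\beta$ for $j\ge1$, with $\beta>0$ small. Below, $C$ is an absolute constant. Since (R) fails, there are arbitrarily long intervals in which only arbitrarily small steps begin. By passing to final subintervals, we may take them arbitrarily late. Choose disjoint intervals $I_j=[\alpha_j,\alpha_j+2\pi/v_j]\subset[0,\infty)$, in increasing order, such that $\epsilon_k\le v_j^2$ whenever $t_k\in I_j$. Put
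$$\bar V=\sum_jv_j\mathbf 1_{I_j},\qquad P(t)=\frac1{2\pi\cosh(t/2)},\qquad V=P*\bar V.$$
Here $\int_{\mathbb R}P=1$, $|P'|\le P/2$ and $|P''|\le P/4$. So $V$ satisfies the derivative bounds of a profile.

The total variation of $\bar V$ is at most $2\beta$. Hence $\int|V'|+\int|V-\bar V|\le C\beta$. Since $0\le V-\phi'\le|V'|$, for small $\beta$ we have
$$\Big|\phi(t)-\phi_0-\int_0^t\bar V\Big|\le1.\tag{12}$$
In particular $\phi(t)\to\infty$, and so $\int_0^\infty V=\infty$.

By Jensen's inequality, $V^2\le P*\bar V^2$. Thus
$$W(t)\le\sum_lv_l^2\int_{I_l}\int_{t-s}^\infty P(u)\,du\,ds,$$
and in particular $W(0)\le Cv_1$. Let $t\ge\alpha_j$. The terms with $l\ge j-1$ sum to at most $8\pi v_j$. In the other terms $t-s\ge|I_{j-1}|=\pi/v_j$, so the inner integral is at most $Cv_j$. Therefore $W\le Cv_j$ on $[\alpha_j,\infty)$.

By (12), $\phi\le\phi_0+2\pi j+1$ on $[0,\alpha_{j+1}]$. It follows that $2W\le\phi^{-6}$ for small $\beta$, so $V$ is a profile.

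Take $Z=\mathbb S\cup\{x\in\Sigma:\operatorname{Re}x\le0\}$. We verify (9) for small $\beta$.

- On $I_j$ we have $V\ge v_j/4$, so $\operatorname{dist}(X,Z)\ge v_j/5$. There $W\le Cv_j$, and $\epsilon_kW(t_k)\le Cv_j^3$ for $t_k\in I_j$.
- Outside these intervals, $\int_0^t\bar V\in2\pi\mathbb Z$. Then (12) gives $\operatorname{Re}X\ge1/2$, so $\operatorname{dist}(X,Z)\ge1/\phi$, whereas $2W\le\phi^{-6}$.

Thus Proposition 4.1 applies. If $\operatorname{Re}X(t)<0$, the point $(1+1/\phi(t))e^{\mathrm i\phi(t)}$ belongs to $Z$, so $\operatorname{dist}(X(t),Z)\le V(t)$. Hence the local EB holds at $\bar x$ with $\eta=1$. ∎

### 4.3 Necessary and sufficient conditions

Call a step-size sequence *admissible for the local EB* if the following is true in every dimension, for all problems and kernels that satisfy Assumptions 1 and 2 with these steps: every VBPG sequence with an attentive accumulation point at which the local EB holds is convergent. Define *admissible for the strong EB* in the same way.

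**Theorem 4.3 (Characterization of admissible step sizes).** *Let $\{\epsilon_k\}$ be positive, bounded and not summable.*

*(i) It is admissible for the local EB if and only if (R) holds.*

*(ii) It is admissible for the strong EB if and only if $A_1(t)/\log t\to\infty$.*

*When the relevant condition holds, the iterates have finite length. When it fails, there is a counterexample with the proximal point method and a Lipschitz function on $\mathbb R^2$.*

*Proof.* Part (i) combines Theorems 3.1 and 4.2.

If $\Lambda_1=\infty$, then $\Lambda_\lambda=\infty$ for every $\lambda$, and Theorem 3.2(ii) applies. If $\Lambda_1<\infty$, Corollary 2.1(i) gives $\Lambda_{2/c}\le c\Lambda_1/2$ for $c\ge2$. Choose $c$ so large that this is less than $c^2/4$ and that $\sup_k\epsilon_k\le\sigma_2c$. Then apply Theorem 4.1(i) with $\kappa=2$. ∎

**Corollary 4.1 (Nonincreasing step sizes).** *A nonincreasing, nonsummable sequence is admissible for the local EB if and only if $\inf_k\epsilon_k>0$. It is admissible for the strong EB if and only if*
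$$\frac{\sum_{j<k}\epsilon_j^2}{\log\sum_{j<k}\epsilon_j}\to\infty.$$

*Proof.* For such sequences, (R) is equivalent to $\inf_k\epsilon_k>0$. The second claim follows from Corollary 2.1(ii). ∎

Thus, among nonincreasing and nonsummable schedules, the lower bound on the steps assumed in [15] cannot be weakened at all.

## 5 Connections with known results and applications

### 5.1 Comparison with the KŁ property

If $g$ is semi-convex, (1) implies the KŁ property with exponent $1/2$ [15, Propositions 4.1 and 5.4]. The restrictions found here therefore concern precisely the setting in which the level-set bound goes beyond KŁ theory.

The function that separates the two conditions in [15, Example 5.2] is discontinuous. Theorem 4.1(i), applied to $\epsilon_k=\beta/(k+1)$ with small $\beta$, gives a Lipschitz function that satisfies the strong EB. By [10, Theorem 1], it is not a KŁ function for any choice of desingularizing functions.

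Our examples do not depend on the choice of $\partial_P$. Step 2 of Proposition 4.1 applies to Fréchet subgradients as well. By continuity, (1) then holds for the limiting subdifferential.

**Example 5.1 (The order of the steps matters).** Let block $j\ge1$ consist of one step of size $j^{-3/4}$ followed by $j^2$ steps of size $j^{-2}$. Then $\sum_k\epsilon_k=\infty$ and $\sum_k\epsilon_k^2<\infty$. Each block lasts between one and two units of time, and $\epsilon_1^*\ge e^{-2}j^{-3/4}$ on block $j$. Hence $A_1(t)$ grows at least like $t^{1/4}$, and the schedule is admissible for the strong EB.

By Corollary 4.1, the same steps sorted in nonincreasing order are not admissible. In particular, Theorem 4.3 cannot be obtained by multiplying one-step factors $1-\Theta(\epsilon_k^2)$.

### 5.2 Applications

**Application 1: The critical schedule.** Let the strong EB hold with constant $c$, and let $\epsilon_k=\beta/\sqrt{k+k_1}$. Corollary 2.1(ii) gives $\Lambda_\lambda=2\beta^2$ for every $\lambda$.

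If $\beta>c/2$, Theorem 3.2 gives finite length and
$$F(x^k)-\bar F\le k^{-2\beta^2/c^2+o(1)}.$$
By Theorem 4.1(ii), no larger exponent is valid for all $k_1$. If $\beta<c/2$, Theorem 4.1(i) gives a nonconvergent sequence for every sufficiently large $k_1$.

**Application 2: Small constant steps.** For $\epsilon_k\equiv\epsilon$ we have $k\epsilon^2e^{-\lambda\epsilon}\le A_\lambda(t_k)\le k\epsilon^2$. Fix $m$, $L$ and $c$. By Theorems 3.2(i) and 4.1(ii), the worst value of $\limsup_kr_k^{1/k}$ under the strong EB is
$$1-(2+o(1))\,\epsilon^2/c^2\qquad(\epsilon\to0).$$
The quadratic dependence on $\epsilon$ in [15] is therefore unavoidable. Halving a small step asymptotically quadruples the worst-case number of iterations, whereas in the setting of [7] it only doubles it.

**Application 3: Linear convergence relative to a level set.** Theorem 4.1(i) of [15] proves that $d_k$ contracts under a Bregman proximal error bound whose constant is smaller than $1$. The constant derived from (1) in [15, Corollary 4.1] is larger than $1$, so the two results cannot be combined. Lemma 2.2 gives a direct and sharp statement.

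**Proposition 5.1 (Contraction of the distance).** *Let the strong EB hold, let $0<r_k<\nu$, and put $B=c(L+1/\epsilon_k)$. Then*
$$d_{k+1}\le\frac B{\sqrt{1+B}}\,d_k.$$
*The factor is less than $1$ exactly when $B<(1+\sqrt5)/2$. For the proximal point method, $d_{k+1}<d_k$ is guaranteed if and only if $\epsilon_k>\frac{\sqrt5-1}2\,c$.*

*Proof.* We may assume $r_{k+1}>0$. Letting $h\to\infty$ in Lemma 2.2 gives the known growth estimate $r_{k+1}\ge d_{k+1}^2/(2c)$ (cf. [8]). By Lemma 2.1(ii), (iii) and (1),
$$\frac{d_{k+1}^2}{2c}+\frac{d_{k+1}^2}{2b_kc^2}\le\frac{b_k}2d_k^2,$$
which is the stated inequality.

For sharpness, rescale to $c=1$ and write $\epsilon=\epsilon_k$. Let $z=1+\epsilon+\sqrt{\epsilon+\epsilon^2}$, and define $F$ on $\mathbb R$ by $F(z)=0$ and $F(y)=y^2/2$ for $y\ne z$. The strong EB holds with $c=1$ and any $\nu$. From $x^k=1+\epsilon$, the point $x^{k+1}=1$ solves the proximal subproblem. Here
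$$d_k=\sqrt{\epsilon+\epsilon^2},\qquad d_{k+1}=\min\{1,\epsilon+d_k\}.$$
Thus $d_{k+1}\ge d_k$ whenever $\epsilon+\epsilon^2\le1$. The stated factor is attained for every $\epsilon\ge1/3$. ∎

**Remark 5.1.** Theorem 4.3 leaves no schedule undecided. For a prescribed constant $c$, two finer questions are not settled here. One is the borderline case $\Lambda_{2/c}=c^2/2$. The other is whether the envelope parameter $2/(c\sqrt m)$ in Theorem 3.2 is optimal when $m<1$ and the steps are not monotone.
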